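\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Root-Counting Proof of the Optimal Worst-Case Rate for Consensus With Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai, Yi and Chai studied linear consensus protocols with constant parameters and finitely many taps of node memory and state deviation memory.
Their main theorem concerns connected, weighted, undirected networks whose nonzero Laplacian eigenvalues lie in $[\alpha,\beta]$, with $\alpha>0$.
It states that the best worst-case rate is $(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$ and that one tap of node memory attains it.
This paper gives a short, self-contained proof.
We substitute a rational function of $z$ for the eigenvalue in the characteristic polynomial, and find that a faster protocol would produce a nonzero polynomial with more roots than its degree.
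No gain margin formula, interpolation theorem, Schwarz lemma or Chebyshev approximation is used.
Short proofs are also given for one tap on a known network and for two taps on unweighted stars with at least three nodes.
\end{abstract}

\section{Introduction}

In average consensus, the agents of a network compute the mean of their initial states by exchanging values with their neighbours \cite{OM}.
The number of exchanges needed is governed by the convergence rate, which can be improved by tuning the weights \cite{XB} or by reusing past values.

Two kinds of past values have been used.
Oreshkin et al. \cite{OCR} let each agent store its own earlier state. This is called node memory, and it is closely related to Polyak's heavy-ball method \cite{Pol}.
Pasolini et al. \cite{PDK} stored earlier differences between neighbours, which is called state deviation memory.
Dai, Yi and Chai \cite{DYC} allowed any finite number of taps of both kinds.
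They proved that, when only an interval containing the nonzero Laplacian eigenvalues is known, no such protocol is faster than the best one with a single tap of node memory.

One way to prove such a bound is through the optimal gain margin \cite{KT}.
Yi et al. \cite{YCZ} took this approach for node memory, and \cite{DYC} quotes their margin formula.
Ugrinovskii et al. \cite{UPS} and Wu et al. \cite{WCJG} wrote out the argument for the equivalent problem of minimizing quadratics.
It determines the values omitted by a sensitivity function, maps the remaining slit domain conformally onto a disk, and solves a two-point Nevanlinna--Pick problem.
A second way is through the extremal property of Chebyshev polynomials, as in Arjevani and Shamir \cite{AS}.

The work closest to ours is that of Sarlette \cite{Sar}, who gave a direct proof for node memory alone.
He wrote the characteristic polynomial as the heavy-ball polynomial plus a remainder vanishing at $z=1$.
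He then applied the argument principle, in several cases, to regions defined by comparing the moduli of the two terms.

Each of these arguments needs either an extremal theorem from analysis or a study of regions that depend on the protocol.
Can the bound be obtained by counting roots in one fixed disk?
We show that it can. The paper contains the following.

(i) Our contribution is a proof of the worst-case theorem of \cite{DYC} for every $M\ge1$ and all real parameters compatible with consensus (Theorem~\ref{thm:main}).
The lower bound uses one substitution, and the fact that a root cannot leave a disk without meeting its boundary.

(ii) For completeness, we derive the other two theorems of \cite{DYC} from an estimate of Arjevani et al. \cite{ASS}, which we reprove.
This avoids the Jury and Routh criteria and Cardano's formula.
It also shows that the two-tap scheme of \cite{DYC} is the optimal two-tap scheme on unweighted stars with $N\ge3$ nodes.

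Section II sets up the model.
Section III treats one tap on a known network.
Section IV proves the main theorem and then treats stars.
Examples and conclusions are in Sections V and VI.
The theorems are numbered as in \cite{DYC}, but no result of that paper is assumed.

\section{Problem statement}

\subsection{Networks}
A network $\mathcal G$ is a connected undirected graph on $N\ge2$ nodes, with weights $a_{ij}=a_{ji}>0$ on its edges and $a_{ij}=0$ elsewhere.
Its Laplacian is defined by $(L\bm x)_i=\sum_j a_{ij}(x_i-x_j)$.
It has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\bm v_1,\dots,\bm v_N$, where $\bm v_1=\bm 1/\sqrt N$ and $\bm 1=(1,\dots,1)^T$.

\subsection{Protocol with memory}
Under the $M$-tap protocol of \cite{DYC}, the vector of states obeys
\begin{equation}\label{eq:sys}
\bm x(k+1)=\bm x(k)+\sum_{m=0}^M(\theta_mI-\varepsilon_mL)\,\bm x(k-m),
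\end{equation}
with $\bm x(-M)=\dots=\bm x(0)$.
The constants $\theta_m$ weight the node memory, and the constants $\varepsilon_m$ weight the state deviations.
We allow real values of either sign.
All the optimal schemes below have $\varepsilon_m\ge0$, so the results also hold under that restriction.

\begin{definition}
System \eqref{eq:sys} reaches average consensus if $\bm x(k)\to\frac1N\bm 1\bm 1^T\bm x(0)$ for every $\bm x(0)$.
\end{definition}

\subsection{Convergence rate}
Each coordinate $\bm v_i^T\bm x(k)$ satisfies a scalar linear recursion with characteristic polynomial $p(z,\lambda_i)$, where
\begin{equation}\label{eq:p}
p(z,\lambda)=z^{M+1}-z^M+\sum_{m=0}^M(\varepsilon_m\lambda-\theta_m)z^{M-m}.
\end{equation}
Let $\rho(\lambda)$ be the largest modulus of a root of $p(\cdot,\lambda)$, that is, the spectral radius of its companion matrix.

\begin{definition}
The convergence rate of \eqref{eq:sys} on $\mathcal G$ is $r_M=\max_{2\le i\le N}\rho(\lambda_i)$.
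\end{definition}

\begin{lemma}\label{lem:cons}
Average consensus requires $\sum_m\theta_m=0$, that is,
\begin{equation}\label{eq:cons}
p(1,0)=0.
\end{equation}
Conversely, \eqref{eq:cons} and $r_M<1$ imply average consensus.
\end{lemma}

\begin{proof}
For necessity, take $\bm x(0)=\bm 1$, let $k\to\infty$ in \eqref{eq:sys}, and use $L\bm 1=\bm 0$.
Conversely, if $\sum_m\theta_m=0$, then $\bm v_1^T\bm x(k)$ is constant by induction on $k$.
If $r_M<1$, the other coordinates tend to zero.
\end{proof}

From now on, all optimization is over the real parameters that satisfy \eqref{eq:cons}.

\section{The one-tap scheme on a known network}

We first compute the rate of the classical heavy-ball parameters \cite{Pol}.
For $0<\alpha\le\beta$, put
\begin{equation}\label{eq:qc}
q=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad
c=\frac{(\sqrt\beta+\sqrt\alpha)^2}{4}.
\end{equation}
Then $0\le q<1$, $c(1-q)^2=\alpha$ and $c(1+q)^2=\beta$. Hence
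\begin{equation}\label{eq:circle}
\{\,c|1-w|^2:\ w\in\mathbb C,\ |w|=q\,\}=[\alpha,\beta].
\end{equation}

\begin{lemma}\label{lem:hb}
Let $M\ge1$ and
\begin{equation}\label{eq:hb}
\varepsilon_0=1/c,\qquad \theta_0=q^2,\qquad \theta_1=-q^2,
\end{equation}
with all other parameters zero.
Then \eqref{eq:cons} holds, and $\rho(\lambda)=q$ for every $\lambda\in[\alpha,\beta]$.
\end{lemma}

\begin{proof}
The $\theta_m$ sum to zero.
By \eqref{eq:circle}, we can write $\lambda/c=1+q^2-w-\bar w$ with $|w|=q$. Then
\begin{align*}
p(z,\lambda)&=z^{M-1}\big(z^2-(1+q^2-\lambda/c)z+q^2\big)\\
&=z^{M-1}(z-w)(z-\bar w).\qedhere
\end{align*}
\end{proof}

The rest of this section is not needed for the main theorem.
The next estimate, and its proof by evaluation at $z=1$, come from \cite{ASS}.

\begin{lemma}\label{lem:two}
Let $n=M+1$ and $\kappa=\lambda_N/\lambda_2$. Under \eqref{eq:cons},
\begin{equation}\label{eq:two}
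r_M\ge\frac{\kappa^{1/n}-1}{\kappa^{1/n}+1}.
\end{equation}
If $\kappa>1$, at most one choice of parameters gives equality.
\end{lemma}

\begin{proof}
We may assume $r=r_M<1$.
For $i\ge2$, the number $|p(1,\lambda_i)|$ is the product of the distances from $1$ to the $n$ roots of $p(\cdot,\lambda_i)$.
Each distance lies in $[1-r,1+r]$.
Since $p(1,\lambda)=\lambda\sum_m\varepsilon_m$, we obtain
\[
\kappa(1-r)^n\le\kappa|p(1,\lambda_2)|=|p(1,\lambda_N)|\le(1+r)^n,
\]
which gives \eqref{eq:two}.
Equality forces $p(z,\lambda_2)=(z-r)^n$ and $p(z,\lambda_N)=(z+r)^n$.
As $p$ is affine in $\lambda$, these identities determine the parameters when $\lambda_2\ne\lambda_N$.
\end{proof}

\begin{theorem}\label{thm:one}
On a given network $\mathcal G$, the smallest convergence rate with $M=1$ is
\[
r_1^*=\frac{\sqrt{\lambda_N}-\sqrt{\lambda_2}}{\sqrt{\lambda_N}+\sqrt{\lambda_2}}.
\]
It is attained by \eqref{eq:hb} with $\alpha=\lambda_2$ and $\beta=\lambda_N$.
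If $\lambda_2<\lambda_N$, no other parameters attain it.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:hb} shows that the rate is attained.
Lemma~\ref{lem:two} with $n=2$ gives the lower bound and the uniqueness.
\end{proof}

For fixed $\kappa$, the bound \eqref{eq:two} tends to zero as $M$ grows.
To get a bound independent of $M$, the next section uses the whole interval of possible eigenvalues.

\section{The worst-case optimal scheme and star networks}

The only analytic tool is the following textbook fact. Roots are counted with multiplicity.

\begin{lemma}[Root counting]\label{lem:count}
Let $f_t$, $0\le t\le1$, be polynomials of bounded degree whose coefficients are continuous in $t$.
Let $q>0$, and suppose that no $f_t$ vanishes at any point of the circle $|z|=q$.
Then $f_0$ and $f_1$ have the same number of roots in $|z|<q$.
\end{lemma}

\begin{proof}
We have $f_t'/f_t=\sum_j(z-z_j)^{-1}$, where the $z_j$ are the roots of $f_t$.
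So the number of roots in the disk is $\frac1{2\pi\mathrm i}\oint_{|z|=q}(f_t'/f_t)\,dz$.
This integer is continuous in $t$, hence constant.
\end{proof}

Let $\mathcal G_{[\alpha,\beta]}$ be the set of networks whose nonzero Laplacian eigenvalues lie in $[\alpha,\beta]$.
The worst-case rate $\gamma_M$ of a protocol is the supremum of $r_M$ over this set.
Every $\lambda\in[\alpha,\beta]$ occurs, because the complete graph with weights $\lambda/N$ has $L=\lambda(I-\bm 1\bm 1^T/N)$.
Therefore, whether or not $N$ is fixed,
\begin{equation}\label{eq:gamma}
\gamma_M=\sup_{\lambda\in[\alpha,\beta]}\rho(\lambda).
\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\alpha\le\beta$ and $M\ge1$.
Over all real parameters satisfying \eqref{eq:cons}, the smallest worst-case rate of system \eqref{eq:sys} on $\mathcal G_{[\alpha,\beta]}$ is
\[
\gamma_M^*=q=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
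\]
It is attained by the one-tap node memory scheme \eqref{eq:hb}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hb}, the scheme \eqref{eq:hb} has $\gamma_M=q$.
Suppose that some parameters satisfying \eqref{eq:cons} give $\gamma_M<q$; in particular, $q>0$.
For $0\le t\le1$, define
\begin{align*}
\varphi(z)&=c\,(1-z)(1-q^2/z),\\
f_t(z)&=z\,p\big(z,\,(1-t)\alpha+t\varphi(z)\big).
\end{align*}
In \eqref{eq:p}, $\lambda$ multiplies a polynomial of degree at most $M$, and $z\varphi(z)$ is a quadratic.
So $f_t$ is a polynomial of degree at most $M+2$, with coefficients affine in $t$.

If $|z|=q$, then $q^2/z=\bar z$, so $\varphi(z)=c|1-z|^2\in[\alpha,\beta]$ by \eqref{eq:circle}.
Thus $(1-t)\alpha+t\varphi(z)\in[\alpha,\beta]$.
By \eqref{eq:gamma} and $\gamma_M<q$, it follows that $f_t(z)\ne0$ on this circle.
In particular, $f_1$ is not the zero polynomial.

Since $\rho(\alpha)<q$, the polynomial $f_0(z)=z\,p(z,\alpha)$ has $M+2$ roots in $|z|<q$.
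By Lemma~\ref{lem:count}, so does $f_1$.
But $f_1(1)=p(1,0)=0$, and $1$ lies outside this disk.
Hence $f_1$ has at least $M+3$ roots and degree at most $M+2$, a contradiction.
\end{proof}

\begin{remark}
The proof can be compared with the earlier ones step by step.
In the gain margin argument \cite{UPS,WCJG}, the interpolation theorem can be reduced to the Schwarz lemma.
Even then, one must determine the values that a rational function omits on the whole exterior of a disk, construct an analytic square root there, and apply an extremal inequality.
The Chebyshev argument \cite{AS} needs the minimax property of those polynomials.
It bounds the $k$th iterate at an eigenvalue that depends on $k$, so a further estimate, uniform in $\lambda$, is needed to reach \eqref{eq:gamma}.
The proof above has none of these steps.
The earlier methods do have other uses: the first treats general plants, and the second treats time-varying parameters.
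\end{remark}

\begin{remark}
Several ingredients have precedents.
The function $\varphi$ is a rescaled and shifted Joukowski map, familiar from stationary iterative methods \cite{NV}.
Restricting a polynomial in two variables to a curve is a known device in two-dimensional stability tests \cite{DMS}.
For node memory alone, $f_1(z)/z$ is, up to scaling, the remainder in Sarlette's decomposition \cite{Sar}, and the idea of using its root at $z=1$ in a root count is his.
The step added here is to view that remainder as $p(z,\varphi(z))$ and to deform the second argument to a constant.
This removes the level sets and the cases of \cite{Sar}, and it covers state deviation memory with no extra work.
\end{remark}

On a known network the intermediate eigenvalues may be absent, and a second tap can then help.

\begin{theorem}\label{thm:star}
On the star with $N\ge3$ nodes and unit weights, the smallest convergence rate with $M=2$ is
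\[
r=\frac{N^{1/3}-1}{N^{1/3}+1},
\]
and $r<r_1^*$.
Average consensus is reached at this rate with
\begin{equation}\label{eq:star}
\begin{aligned}
&\varepsilon_0=\frac{6r}{N-1},&&\varepsilon_1=0,&&\varepsilon_2=\frac{2r^3}{N-1},\\
&\theta_0=\frac{8r^2}{r^2+3},&&\theta_1=-3r^2,&&\theta_2=-\theta_0-\theta_1.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Vectors supported on the leaves and summing to zero give the eigenvalue $1$ with multiplicity $N-2$.
The trace of $L$ is $2N-2$, so the remaining nonzero eigenvalue is $N$.
Lemma~\ref{lem:two} now gives $r_2\ge r$.
To attain the bound, take
\begin{equation}\label{eq:starp}
p(z,\lambda)=\frac{(N-\lambda)(z-r)^3+(\lambda-1)(z+r)^3}{N-1}.
\end{equation}
This is a monic cubic in $z$ and is affine in $\lambda$, so it has the form \eqref{eq:p}.
It satisfies \eqref{eq:cons} because $N(1-r)^3=(1+r)^3$.
Also $\rho(1)=\rho(N)=r<1$, so Lemma~\ref{lem:cons} gives consensus.

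With $\mu=\frac{N-1}{N+1}=\frac{r^3+3r}{3r^2+1}$, expanding \eqref{eq:starp} gives
\[
p(z,\lambda)=z^3-\frac{3r}{\mu}z^2+3r^2z-\frac{r^3}{\mu}+\lambda\,\frac{6rz^2+2r^3}{N-1}.
\]
Comparison with \eqref{eq:p} yields \eqref{eq:star}.
Finally, $r<r_1^*$ follows from Theorem~\ref{thm:one} and $N^{1/3}<N^{1/2}$.
\end{proof}

\begin{remark}
The formula for $\mu$ says that $r^3-3\mu r^2+3r-\mu=0$.
This cubic is strictly increasing, and its real root is the rate $\tilde r_2$ of \cite{DYC}.
Thus \eqref{eq:star} is the scheme found there.
\end{remark}

\section{Numerical examples}

Both examples can be checked by hand.

\begin{example}
We follow the roots in the proof of Theorem~\ref{thm:main}.
Let $[\alpha,\beta]=[1,9]$, so that $q=1/2$ and $\varphi(z)=5-4z-1/z$.
Take $M=1$ and $\varepsilon_0=1$, with all other parameters zero.
Then $p(z,\lambda)=z(z-1+\lambda)$ and
\[
f_t(z)=z\big(z^2-t(2z-1)^2\big).
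\]
All three roots start at the origin.
The root $-\sqrt t/(1-2\sqrt t)$ meets the circle at $z=-1/2$ when $t=1/16$.
The substituted eigenvalue is then $\frac{15}{16}+\frac1{16}\varphi(-\frac12)=\frac32$, and indeed $\rho(3/2)=q$.
This root passes through infinity at $t=1/4$ and arrives at $z=1$ when $t=1$.
The drop in degree at $t=1/4$ is allowed by Lemma~\ref{lem:count}.
\end{example}

\begin{example}
On the star with $N=64$, the best one-tap rate is $7/9$ and the best two-tap rate is $3/5$.
The one-tap scheme keeps the rate $7/9$ on all of $\mathcal G_{[1,64]}$.
For the two-tap scheme, \eqref{eq:starp} gives $p(z,65/2)=z(z^2+27/25)$, which has roots outside the unit circle.
So the scheme that is faster at both ends of the interval is unstable at its midpoint.
\end{example}

\section{Conclusion}

We have given a short proof that one tap of node memory is worst-case optimal on $\mathcal G_{[\alpha,\beta]}$ among the constant-parameter protocols \eqref{eq:sys}.
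One parametrization of the eigenvalue interval by a circle yields both bounds.
It factors the characteristic polynomial of the one-tap scheme, and it turns any faster scheme into a polynomial with too many roots.
The results for one tap on a known network and two taps on a star follow by evaluating the characteristic polynomial at $z=1$.

\begin{thebibliography}{99}

\bibitem{OM}
R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.

\bibitem{XB}
L.~Xiao and S.~Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Syst. Control Lett.}, vol.~53, no.~1, 2004.

\bibitem{OCR}
B.~N. Oreshkin, M.~J. Coates, and M.~G. Rabbat, ``Optimization and analysis of distributed averaging with short node memory,'' arXiv:0903.3537, 2009.

\bibitem{Pol}
B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, no.~5, pp.~1--17, 1964.

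\bibitem{PDK}
G.~Pasolini, D.~Dardari, and M.~Kieffer, ``Exploiting the agent's memory in asymptotic and finite-time consensus over multi-agent networks,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~6, 2020.

\bibitem{DYC}
J.~Dai, J.-W. Yi, and L.~Chai, ``Optimal memory scheme for accelerated consensus over multi-agent networks,'' arXiv:2112.07108, 2021.

\bibitem{KT}
P.~Khargonekar and A.~Tannenbaum, ``Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~30, no.~10, pp.~1005--1013, 1985.

\bibitem{YCZ}
J.-W. Yi, L.~Chai, and J.~Zhang, ``Convergence rate of accelerated average consensus with local node memory: Optimization and analytic solutions,'' arXiv:2110.09678, 2021.

\bibitem{UPS}
V.~Ugrinovskii, I.~R. Petersen, and I.~Shames, ``A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions,'' arXiv:2305.06593, 2023.

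\bibitem{WCJG}
W.~Wu, J.~Chen, M.~R. Jovanovi\'c, and T.~T. Georgiou, ``Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm,'' arXiv:2409.19882, 2024.

\bibitem{AS}
Y.~Arjevani and O.~Shamir, ``On the iteration complexity of oblivious first-order optimization algorithms,'' arXiv:1605.03529, 2016.

\bibitem{Sar}
A.~Sarlette, ``Adding a single state memory optimally accelerates symmetric linear maps,'' arXiv:1412.0402, 2014.

\bibitem{ASS}
Y.~Arjevani, S.~Shalev-Shwartz, and O.~Shamir, ``On lower and upper bounds for smooth and strongly convex optimization problems,'' arXiv:1503.06833, 2015.

\bibitem{NV}
W.~Niethammer and R.~S. Varga, ``The analysis of $k$-step iterative methods for linear systems from summability theory,'' \emph{Numer. Math.}, vol.~41, 1983.

\bibitem{DMS}
R.~A. DeCarlo, J.~Murray, and R.~Saeks, ``Multivariable Nyquist theory,'' \emph{Int. J. Control}, vol.~25, 1977.

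\end{thebibliography}

\end{document}
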